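\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,enumitem}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\barHH}{\overline{\mathbb{H}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LD}{LD}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Growth Rates and Disambiguations of Partial Concept Classes}
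\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung, Hatami, Hatami, and Hosseini (ICALP '23) found a partial concept class of quadratic growth that has no PAC learnable extension to a total class, and they asked whether linear growth would guarantee such an extension. Recent work shows that it does not.

We prove that no unbounded growth rate, however slow, is enough. We also determine, up to a constant factor, how large a VC dimension can be forced at every regular growth rate up to $n^{O(1/\log\log n)}$.

These results come from a gap between local and global extensions. There is a class of Littlestone dimension $1$ on $n$ points such that \emph{three} total concepts suffice on any $n^{0.99}$ points, while every extension on the whole domain has VC dimension $\Omega(\log n/\log\log n)$. The number three is optimal, and the dimension is optimal up to the factor $\log\log n$.
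\end{abstract}

\section{Introduction}
A partial concept $h:\cX\to\{0,1,\star\}$ labels some of the points of a domain $\cX$ and leaves the others unspecified. Alon, Hanneke, Holzman, and Moran~\cite{AHHM21} developed the learning theory of classes of such concepts. As for total classes, PAC learnability is equivalent to finite VC dimension ($\VC$), and online learnability is equivalent to finite Littlestone dimension ($\LD$). Nevertheless, the theory does not reduce to that of total classes. A \emph{disambiguation} of a partial class is, roughly, a total class obtained by filling in the stars, and~\cite{AHHM21} gives a class of VC dimension $1$ all of whose disambiguations have infinite VC dimension.

That example is detected by counting: on some sets of $m$ points, every disambiguation needs superpolynomially many concepts. It is therefore natural to measure a partial class by the following function.

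\begin{definition}[Growth function]
For $\HH\subseteq\{0,1,\star\}^\cX$, let $\Pi_\HH(m)$ be the least number such that, for every $S\subseteq \cX$ with $|S|\le m$, the restriction $\HH|_S$ has a disambiguation with at most $\Pi_\HH(m)$ concepts.
\end{definition}

For a total class this is the usual growth function, and it is polynomially bounded exactly when the VC dimension is finite. Alon et al.\ asked whether a partial class of polynomial growth must have a disambiguation of finite VC dimension. Cheung, H.~Hatami, P.~Hatami, and Hosseini showed that it need not.

\begin{theorem}[\cite{CHHH23}]\label{thm:CHHH}
For every $n$ there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with $\LD(\HH)\le2$ and $\Pi_\HH(m)=O(m^2)$ whose disambiguations all have VC dimension $\Omega(\log\log n)$.
\end{theorem}

They asked what happens under linear growth or Littlestone dimension $1$, and whether $\log\log n$ can be raised to $\log n$. Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT26} used Ramsey theory to obtain a class with $\LD(\HH)=1$ and $\Pi_\HH(m)\le m+1$ that has no disambiguation of finite VC dimension. Moran, Shlimovich, and Yan~\cite{MSY26} used cliques in random graphs to obtain the optimal bound $\Omega(\log n)$ under the same two conditions.

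For total classes, linear growth is the end of the scale, since an unbounded growth function satisfies $\Pi_\HH(m)\ge m+1$. The growth function of a partial class is instead a chromatic number (see Section~\ref{sec:disamb}), and it can increase much more slowly. Thus the results above leave open the general form of the question.

\begin{question}\label{q:main}
Is there any function $g$ tending to infinity such that every partial class with $\Pi_\HH(m)=O(g(m))$ has a disambiguation of finite VC dimension?
\end{question}

To rule this out, one needs classes that force a large VC dimension, have a disambiguation of a fixed size, and look trivial on sets that are arbitrarily large compared with that size. Our main theorem provides them. All logarithms are in base $2$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all sufficiently large $n$ and all integers $1\le k\le c\log n/\log\log n$, there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with $|\HH|\le n$ and $\LD(\HH)=1$ such that
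\begin{enumerate}[label=(\roman*)]
\item on every set of at most $n^{1-\varepsilon}$ points, $\HH$ has a disambiguation with at most $3$ concepts;
\item $\HH$ has a disambiguation with at most $2^k$ concepts;
\item every disambiguation $\barHH$ of $\HH$ has $\VC(\barHH)\ge k/2$, and $\VC(\barHH)\ge k$ if $k\le c\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

A class of Littlestone dimension $1$ on $n$ points has a disambiguation of size at most $n+1$~\cite{AHHM21}. Hence the largest lower bound in (iii) is within a factor $O(\log\log n)$ of the best possible, even if (i) is dropped.

\paragraph{Slow growth.}
Call a nondecreasing function $g:[1,\infty)\to[3,\infty)$ a \emph{rate}, and write $\Pi_\HH\le g$ if $\Pi_\HH(m)\le g(m)$ for all $m\ge 1$. By compactness, a class of bounded growth has a finite disambiguation. It turns out that this is the only case in which a rate guarantees a learnable disambiguation.

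\begin{theorem}\label{thm:slow}
For every unbounded rate $g$, there is a class $\HH_\infty\subseteq\{0,1,\star\}^\N$ with $\LD(\HH_\infty)=1$ and $\Pi_{\HH_\infty}\le g$ whose disambiguations all have infinite VC dimension.
\end{theorem}

For a quantitative version, define
\[
V_g(n)\defeq\max_{\HH}\ \min_{\barHH}\ \VC(\barHH),
\]
where $\HH$ ranges over the partial classes on $[n]$ with $\Pi_\HH\le g$, and $\barHH$ over the disambiguations of $\HH$. A smallest disambiguation shows that $V_g(n)\le\lfloor\log g(n)\rfloor$. This trivial bound is essentially the truth.

\begin{theorem}\label{thm:rates}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$ and every rate $g$,
\[
V_g(n)\ \ge\ \min\left\{\tfrac12\lfloor\log g(\sqrt n)\rfloor,\ \frac{c\log n}{\log\log n}\right\}.
\]
If $\log g(\sqrt n)\le c\sqrt{\log n}$, then $V_g(n)\ge\lfloor\log g(\sqrt n)\rfloor$. Both bounds are witnessed by classes of Littlestone dimension $1$.
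\end{theorem}

Call $g$ \emph{regular} if $g(m^2)\le g(m)^{O(1)}$. For every regular rate with $g(n)\le n^{O(1/\log\log n)}$, the theorem gives
\[V_g(n)=\Theta(\log g(n)).\]
If $g(m^2)\le 2g(m)$ for all $m$, it determines $V_g(n)$ up to an additive $1$ for large $n$. For example, $g(m)=3+\log m$ has $V_g(n)=\log\log n+O(1)$. So the bound that Theorem~\ref{thm:CHHH} obtains from quadratic growth is the correct one for logarithmic growth.

\paragraph{Two concepts versus three.}
Theorem~\ref{thm:main} is an analogue of the theorem of Erd\H{o}s~\cite{Erd62} that a graph of large chromatic number can have all its small subgraphs $3$-colorable. High chromatic number alone does not force VC dimension, however. If a graph is encoded with a concept for each vertex and a point for each edge, labelled $0$ and $1$ by its two ends, then filling the stars with $0$ gives VC dimension at most $1$.

As for graphs, the number three cannot be lowered. We deduce this from a theorem of Kierstead, Szemer\'edi, and Trotter~\cite{KST84}.

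\begin{proposition}\label{prop:two}
For every integer $\ell\ge2$ there is $C_\ell$ such that the following holds. If $\HH\subseteq\{0,1,\star\}^{[n]}$ has $\Pi_\HH(m)\le2$ for some $m\ge C_\ell\, n^{1/\ell}$, then $\HH$ has a disambiguation with at most $\ell+1$ concepts.
\end{proposition}

\paragraph{Online learnable disambiguations.}
Alon et al.\ asked two questions about an online learnable partial class: whether it has an online learnable disambiguation, and whether it has a PAC learnable one. The examples of~\cite{CHHH23,BKT26,MSY26} have neither. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT25} showed that large-margin half-spaces fail the first property, and by~\cite{BKT26} they fail the second as well. Our construction separates the two properties.

\begin{theorem}\label{thm:online}
For all sufficiently large $n$, there is a class $\HH\subseteq\{0,1,\star\}^{[n]}$ with $\LD(\HH)=1$ that has a disambiguation of VC dimension $1$, but whose disambiguations all have Littlestone dimension $\Omega(\log n/\log\log n)$. On the domain $\N$, there is a class of Littlestone dimension $1$ that has a disambiguation of VC dimension $1$ and none of finite Littlestone dimension.
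\end{theorem}

\paragraph{Erasing entries of a blow-up.}
All our lower bounds follow from one construction. We view a class as a matrix with a row for each concept and a column for each point. A \emph{completion} of a partial matrix replaces every star by $0$ or $1$. We start from an arbitrary total matrix, replace each entry by a large constant block, and erase almost all entries. What remains is locally trivial, yet any completion of small VC dimension must restore most of each block.

\begin{theorem}[Erasure theorem]\label{thm:erase}
For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Let $C\in\{0,1\}^{p\times q}$, let $d,n$ be positive integers, and let $\delta\in(0,\frac12]$. Suppose that
\begin{equation}\label{eq:hyp}
\max\{\log(p+q),\ d\log(d/\delta),\ \log^2(1/\delta)\}\le\gamma\log n.
\end{equation}
Then, for some $N\le n/(p+q)$, there is a partial matrix $P$ consisting of $p\times q$ blocks of size $N\times N$ such that
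\begin{enumerate}[label=(\alph*)]
\item every entry of block $(i,j)$ is $C_{ij}$ or $\star$;
\item every $2\times2$ submatrix of $P$ without stars is constant;
\item on any set of at most $n^{1-\varepsilon}$ columns, the rows of $P$ have a disambiguation of size at most $3$;
\item every completion of $P$ of VC dimension at most $d$ equals $C_{ij}$ on at least a $1-\delta$ fraction of block $(i,j)$, for all $i$ and $j$.
\end{enumerate}
\end{theorem}

The proof has two parts. First, we index the rows and columns of a block by square matrices over $\F_2$, and keep the entries whose two indices differ by a matrix of a prescribed small rank. We show that this sparse set of entries estimates the density of every matrix of small VC dimension, which gives (d). Second, we permute the $0$-entries at random relative to the $1$-entries. Each label still forms dense configurations on its own, but the two labels interact so sparsely that every small submatrix maps into one fixed $3\times4$ matrix. This gives (c).

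The principle that a rich pattern of specified entries forces the values of nearby stars also underlies~\cite{BKT26,MSY26}, and~\cite{BKT26} applies it across the distance levels of a metric. The standard tools that we use to make it quantitative are credited where they appear.

\section{Preliminaries and Background}
We write $[n]=\{1,\dots,n\}$ and $\binom{k}{\le v}=\sum_{i\le v}\binom ki$. An $r\times r$ matrix over $\F_2$ of rank at most $j$ is the product of an $r\times j$ and a $j\times r$ matrix, so there are at most $2^{2rj}$ of them.

\subsection{VC Dimension and Littlestone Dimension}
Let $\HH\subseteq\{0,1,\star\}^\cX$. A finite set $S\subseteq\cX$ is \emph{shattered} if every element of $\{0,1\}^S$ is the restriction of a concept. The supremum of the sizes of shattered sets is $\VC(\HH)$.

Consider a complete binary tree with a point at each internal node, in which the two edges below each node are marked $0$ and $1$. A concept \emph{realizes} a leaf if, at each internal node on the way to that leaf, it gives the point of the node the mark of the edge taken. The supremum of the heights of trees in which every leaf is realized is $\LD(\HH)$. We always have $\VC(\HH)\le\LD(\HH)$.

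The VC and Littlestone dimensions of a matrix are those of its set of rows. The VC dimension does not increase if rows or columns are deleted, permuted, or repeated, or if constant columns are added.

\begin{lemma}[\cite{Sau72}; see \cite{Bha21} for trees]\label{lem:sauer}
A total class of VC dimension $v$ has at most $\binom k{\le v}$ restrictions to any $k$ points. A total class of Littlestone dimension $v$ realizes at most $\binom k{\le v}$ leaves of any tree of height $k$. In either case, a count larger than $2^{k-1}$ implies $v\ge k/2$.
\end{lemma}

We also need the covering form of Haussler's packing theorem.

\begin{theorem}[\cite{Hau95}]\label{thm:haussler}
Let $F$ be a finite total matrix with $\VC(F)\le d$, where $d\ge1$, and let $0<\theta\le1$. There is a set of at most $e(d+1)(2e/\theta)^d\le(30/\theta)^d$ rows such that every row of $F$ differs from one of them in at most a $\theta$ fraction of the columns.
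\end{theorem}

\subsection{Disambiguations}\label{sec:disamb}
\begin{definition}[\cite{AHHM21}]
A total class $\barHH\subseteq\{0,1\}^\cX$ is a \emph{disambiguation} of $\HH$ if, whenever $h\in\HH$ has no star on a finite set $S$, some member of $\barHH$ agrees with $h$ on $S$.
\end{definition}

On a finite domain, this says that every concept has a total extension in $\barHH$. Choosing an extension for each row gives a completion of the matrix whose VC and Littlestone dimensions are at most those of $\barHH$.

Two concepts \emph{conflict} if one of them is $0$ and the other is $1$ at some point. A set of concepts has a common total extension exactly when no two of them conflict. On a finite domain, the least size of a disambiguation is therefore the chromatic number of the \emph{conflict graph}. On any domain, the edges of a finite subgraph of the conflict graph are witnessed by finitely many points. So if $\Pi_\HH(m)\le K$ for all $m$, the de Bruijn--Erd\H{o}s theorem~\cite{BE51} gives a disambiguation of size at most $K$.

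\section{Proofs}
We first derive the lower bounds from Theorem~\ref{thm:erase}. We then prove Proposition~\ref{prop:two}, and finally Theorem~\ref{thm:erase} itself.

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:slow}, \ref{thm:rates} and~\ref{thm:online}}
Given a matrix $P$ from Theorem~\ref{thm:erase}, add all-star columns until there are $n$ columns, and let $\HH_P\subseteq\{0,1,\star\}^{[n]}$ be the set of rows. This class has at most $n$ concepts and inherits (b) and (c).

\begin{claim}\label{cl:LD}
If every star-free $2\times2$ submatrix of a class $\HH$ is constant, then $\LD(\HH)\le1$. Equality holds unless a single total concept disambiguates $\HH$.
\end{claim}
\begin{proof}
Suppose that all leaves of a tree of height $2$ are realized. Let $x$ be the point at the root and $x'$ the point at its $1$-child. Two concepts take the values $(1,0)$ and $(1,1)$ on $(x,x')$. Then $x\ne x'$, and we have a nonconstant star-free $2\times 2$ submatrix. For the second statement, note that two conflicting concepts realize both leaves of a tree of height $1$.
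\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C$ be the $2^k\times k$ matrix whose rows are all of $\{0,1\}^k$. Put $d=k$, and put $\delta=4^{-k}$ if $k\le c\sqrt{\log n}$ and $\delta=1/(4k)$ otherwise. The left side of~\eqref{eq:hyp} is at most $4k^2$ in the first case and is $O(k\log(2k))$ in the second. So~\eqref{eq:hyp} holds if $c$ is small and $n$ is large. Let $\HH=\HH_P$. Properties (c) and (a) give (i) and (ii).

For (iii), it suffices to consider a completion $M$ of $P$ with $\VC(M)\le k$. Choose, independently and uniformly, one row from each row block and one column from each column block. Let $M'$ be the resulting $2^k\times k$ submatrix of $M$. By (d),
\begin{equation}\label{eq:transversal}
\Pr[M'_{ij}\ne C_{ij}]\le\delta\qquad\text{for all }i,j.
\end{equation}
The expected number of rows in which $M'$ differs from $C$ is thus at most $k\delta2^k$. In both cases this is at most $2^k/4$. Hence some $M'$ has more than $2^{k-1}$ distinct rows, and $\VC(M)\ge k/2$ by Lemma~\ref{lem:sauer}. If $\delta=4^{-k}$, the expectation is less than $1$. Then some $M'$ equals $C$, and $\VC(M)\ge k$.

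Finally, $\LD(\HH)=1$ by (b), (iii), and Claim~\ref{cl:LD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $c_0$ be the constant of Theorem~\ref{thm:main} for $\varepsilon=1/2$, and apply that theorem with
\[k=\min\{\lfloor\log g(\sqrt n)\rfloor,\ \lfloor c_0\log n/\log\log n\rfloor\}\ge1.\]
For $m\le\sqrt n$ we have $\Pi_\HH(m)\le3\le g(m)$. For $m>\sqrt n$ we have $\Pi_\HH(m)\le2^k\le g(\sqrt n)\le g(m)$. So $\Pi_\HH\le g$, and (iii) gives both bounds with $c=c_0/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Since $g$ is unbounded, Theorem~\ref{thm:rates} gives, for each $i\in\N$, a class $\HH_i$ on a finite domain $\cX_i$ such that $\LD(\HH_i)=1$, $\Pi_{\HH_i}\le g$, and all disambiguations have VC dimension at least $i$. As in~\cite{AHHM21,CHHH23}, make the domains disjoint, extend each concept by stars, and let $\HH_\infty$ be the union. A disambiguation of $\HH_\infty$ restricts to one of each $\HH_i$, so its VC dimension is infinite. In a tree with all leaves realized, every point lies in the same $\cX_i$ as the point at the root. Hence $\LD(\HH_\infty)=1$.

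To bound the growth, let $|S|\le m$. For each $i$, list $\lfloor g(m)\rfloor$ total functions on $S\cap\cX_i$, with repetitions if necessary, that disambiguate $\HH_i$ on this set. For each $j$, join the $j$-th functions of all these lists into one function on $S$. The resulting $\lfloor g(m)\rfloor$ functions disambiguate $\HH_\infty|_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Let $k=\lfloor c\log n/\log\log n\rfloor$ for a small constant $c$. Let $C$ be the $2^k\times(2^k-1)$ matrix with $C_{ij}=1$ exactly when $j<i$. Apply Theorem~\ref{thm:erase} with $\varepsilon=1/2$, $d=k$, and $\delta=1/(4k)$, and let $\HH=\HH_P$. Fill block $(i,j)$ with $C_{ij}$ and the added columns with $0$. Any two columns are now comparable entrywise, so this disambiguation has VC dimension $1$.

Let $M$ be a completion of $P$. We claim that $\LD(M)\ge k/2$. We may assume that $\VC(M)\le k$, so the random submatrix $M'$ chosen as above satisfies~\eqref{eq:transversal}. Binary search gives a tree of height $k$ whose leaves are all realized by rows of $C$. Each leaf is realized by the corresponding row of $M'$ with probability at least $1-k\delta=3/4$. So some $M'$ realizes more than $2^{k-1}$ leaves, and the claim follows from Lemma~\ref{lem:sauer}. Claim~\ref{cl:LD} gives $\LD(\HH)=1$.

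For the domain $\N$, take the disjoint union of these classes as in the preceding proof. It has Littlestone dimension $1$ and no disambiguation of finite Littlestone dimension. Extend the disambiguations of the first paragraph by $0$ outside their own domains, and take their union. Two points of the same domain still have comparable columns, and two points of different domains are never both labelled $1$. Hence this disambiguation has VC dimension $1$.
\end{proof}

\subsection{Local disambiguations of size two (Proposition~\ref{prop:two})}
\begin{theorem}[\cite{KST84}]\label{thm:KST}
For every integer $\ell\ge2$ there is $c_\ell$ such that every graph on at most $n$ vertices with no odd cycle of length less than $c_\ell\, n^{1/\ell}$ is $(\ell+1)$-colorable.
\end{theorem}

The conflict graph may have exponentially many vertices, so we first map it to a small graph.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
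Let $\Gamma$ be the conflict graph of $\HH$ with its isolated vertices removed. The edges of a closed walk of length at most $m$ are witnessed by at most $m$ points. A disambiguation of size at most two on these points properly $2$-colors the walk. So $\Gamma$ has no odd closed walk of length at most $m$.

For each point $x$ at which both labels occur, fix concepts $h_{x,0}$ and $h_{x,1}$ with $h_{x,a}(x)=a$. Let $\Gamma'$ be the graph on these at most $2n$ concepts in which adjacency means being joined by a walk of length $5$ in $\Gamma$. If $m\ge5$, then $\Gamma'$ has no loops and no odd cycle of length at most $m/5$. For a suitable $C_\ell$, Theorem~\ref{thm:KST} shows that $\Gamma'$ is $(\ell+1)$-colorable.

For each vertex $h$ of $\Gamma$, choose a point $x$ at which it has a conflict, and put $\tau(h)=h_{x,h(x)}$. Both $h$ and $\tau(h)$ are adjacent to $h_{x,1-h(x)}$. Hence $\tau$ maps edges of $\Gamma$ to edges of $\Gamma'$, and $\Gamma$ is $(\ell+1)$-colorable too.
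\end{proof}

\subsection{Erasing entries of a blow-up (Theorem~\ref{thm:erase})}

\paragraph{Step 1: estimating the density from few entries.}
We begin by showing that a matrix of small VC dimension is nearly uncorrelated with the function $u^\top Wv$. Replacing the rows by a small cover goes back to Kremer, Nisan, and Ron~\cite{KNR99}. Combining the Johnson bound with a count of low-rank matrices is a standard argument in list decoding; see~\cite{GGR11}.

\begin{lemma}\label{lem:corr}
Let $t\ge4$ and $d\ge1$. Let $F$ be a total matrix with rows indexed by $W\in\F_2^{t\times t}$ and columns indexed by $(u,v)\in\F_2^t\times\F_2^t$. If $\VC(F)\le d$, then for uniform $W,u,v$,
\[
\Bigl|\E_{W,u,v}F(W,(u,v))\,(-1)^{u^\top Wv}\Bigr|\ \le\ 31\cdot2^{-t^2/(4d)}+2^{1-t/8}.
\]
\end{lemma}
\begin{proof}
Write $\chi_W(u,v)=(-1)^{u^\top Wv}$ and $\langle f,f'\rangle=\E_{u,v}f(u,v)f'(u,v)$. Then
\[\langle\chi_W,\chi_{W'}\rangle=\Pr_v[(W-W')v=0]=2^{-\rk(W-W')}.\]
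Put $\ell=\lfloor t/4\rfloor$ and $\eta=2^{(1-\ell)/2}\le2^{1-t/8}$. For a $\{0,1\}$-valued function $f$, call $W$ \emph{heavy for $f$} if $|\langle f,\chi_W\rangle|>\eta$.

We claim that at most $2^{t^2/2}$ matrices are heavy for $f$. Assume there is at least one, and take a maximal family $W_1,\dots,W_L$ of heavy matrices whose pairwise differences have rank at least $\ell$. For suitable signs $\sigma_i$, the Cauchy--Schwarz inequality gives
\[
L^2\eta^2<\Bigl\langle f,\sum_i\sigma_i\chi_{W_i}\Bigr\rangle^2\le\Bigl\|\sum_i\sigma_i\chi_{W_i}\Bigr\|^2\le L+L^22^{-\ell}.
\]
Since $\eta^2=2\cdot2^{-\ell}$, we get $L<2^\ell$. Every heavy matrix differs from some $W_i$ by a matrix of rank at most $\ell-1$. So there are at most $2^{\ell+2t(\ell-1)}\le2^{2t\ell}\le2^{t^2/2}$ heavy matrices, as claimed.

Let $\theta=30\cdot2^{-t^2/(4d)}$. If $\theta>1$, the lemma is trivial. Otherwise, Theorem~\ref{thm:haussler} gives at most $2^{t^2/4}$ functions such that every row of $F$ differs from one of them in at most a $\theta$ fraction of the columns. At most a $2^{-t^2/4}$ fraction of all $W$ are heavy for one of these functions. Every other $W$ has $|\langle F(W,\cdot),\chi_W\rangle|\le\theta+\eta$. The expectation is therefore at most $\theta+\eta+2^{-t^2/4}$ in absolute value.
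\end{proof}

Let $M$ be a total matrix whose rows and columns are both indexed by $\F_2^{r\times r}$. Write $\mu(M)$ for the average of its entries, and $\mu_j(M)$ for the average of $M(Y,Z)$ over the pairs with $\rk(Y-Z)=j$. To compare consecutive ranks, we encode the bit $u^\top Wv$ as a rank and randomize everything else, as in the randomized encodings of Ishai and Kushilevitz~\cite{IK00}.

\begin{lemma}\label{lem:sample}
There is an absolute constant $K$ such that the following holds. Let $d\ge1$ and $\delta\in(0,\frac12]$, and let $\rho,r$ be integers with
\[\rho\ge K\Bigl(\sqrt{d\log(d/\delta)}+\log(1/\delta)\Bigr)\qquad\text{and}\qquad r\ge4\rho.\]
If $\VC(M)\le d$, then $|\mu_\rho(M)-\mu(M)|\le\delta$.
\end{lemma}
\begin{proof}
Write $\mu_j=\mu_j(M)$. Fix $\rho\le j<r$ and put $t=\lfloor j/2\rfloor$. Taking $K\ge8$, we have $t\ge4$ and $t\ge j/3$. For $W\in\F_2^{t\times t}$ and $u,v\in\F_2^t$, consider the $(2t+1)\times(2t+1)$ matrix
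\[
\begin{pmatrix}W&I_t&0\\ I_t&0&v\\ 0&u^\top&0\end{pmatrix}.
\]
A vector $(y,z,\lambda)$ lies in its kernel exactly when $y=\lambda v$, $z=\lambda Wv$, and $\lambda u^\top Wv=0$. Its rank is thus $2t+u^\top Wv$, where the last term is read as the integer $0$ or $1$. Append a diagonal block $I_{j-2t}$ and pad with zeros to size $r\times r$. The result can be written as $P_W-Q_{u,v}$, where $P_W$ contains only the block $W$ and $Q_{u,v}$ does not depend on $W$. We have
\[\rk(P_W-Q_{u,v})=j+u^\top Wv.\]

Choose $Z\in\F_2^{r\times r}$ and invertible $A,B\in\F_2^{r\times r}$ uniformly and independently, and define
\[
F(W,(u,v))=\begin{cases}M(Z+AP_WB,\ Z+AQ_{u,v}B)&\text{if $u\ne0$ and $v\ne0$},\\0&\text{otherwise.}\end{cases}
\]
For every outcome, $\VC(F)\le d$. Fix $W$ and nonzero $u,v$. The first argument of $M$ is uniform and independent of $(A,B)$. The difference of the two arguments is $A(P_W-Q_{u,v})B$, which is uniform among the matrices of its rank. Hence $\E_{Z,A,B}F(W,(u,v))=\mu_{j+u^\top Wv}$. For nonzero $u,v$ and uniform $W$, the bit $u^\top Wv$ is uniform, so
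\[
\E_{Z,A,B}\ \E_{W,u,v}F(W,(u,v))\,(-1)^{u^\top Wv}=(1-2^{-t})^2\cdot\frac{\mu_j-\mu_{j+1}}2.
\]
Lemma~\ref{lem:corr} now gives $|\mu_j-\mu_{j+1}|=O\bigl(2^{-j^2/(36d)}+2^{-j/24}\bigr)$.

Since $j^2\ge\rho^2+(j-\rho)$, summing two geometric series yields
\[
\max_{\rho\le j\le r}|\mu_j-\mu_\rho|=O\bigl(d\,2^{-\rho^2/(36d)}+2^{-\rho/24}\bigr)=O\bigl(d(\delta/d)^{K^2/36}+\delta^{K/24}\bigr).
\]
This is at most $\delta/2$ when $K$ is a large enough constant. Finally, $\mu(M)$ is the average of the $\mu_j$, weighted by the fraction of matrices of rank $j$. The ranks below $\rho$ have total weight at most $2^{2r\rho-r^2}\le2^{-r^2/2}\le\delta/2$. The lemma follows.
\end{proof}

\paragraph{Step 2: permuting one label at random.}
In Steps 2 and 3, $V$ is a disjoint union of $b$ blocks of size $N\ge8$, and each block consists either of \emph{rows} or of \emph{columns}. We are given graphs $G_0$ and $G_1$ on $V$, each of maximum degree at most $D$, where $D\ge2$. All their edges join a row to a column.

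For $a\in\{0,1\}$, let $R_a$ be the graph that joins distinct vertices whose distance in $G_a$ is at most $4$. Its maximum degree is at most $\Lambda\defeq2D^4$. For $U\subseteq V$, let $\kappa_a(U)$ be the number of connected components of the induced subgraph $R_a[U]$. Put
\[m_0\defeq N/(16eb\Lambda)^{32}.\]

\begin{lemma}\label{lem:perm}
After applying to $G_0$ a suitable permutation of $V$ that preserves every block, there is a set $X\subseteq V$ with $|X|\le4(2b\Lambda)^4$ such that the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item On $V\setminus X$, the graphs $R_0$ and $R_1$ have no common edge, and there is no $4$-cycle whose edges alternate between them.
\item Every $U\subseteq V$ with $|U|\le m_0$ satisfies $\kappa_0(U)+\kappa_1(U)\ge\frac{15}{16}|U|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi$ permute each block uniformly and independently. Applying $\pi$ to $G_0$ also applies it to $R_0$.

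For $\ell\in\{2,4\}$, call a sequence $(v_1,\dots,v_\ell)$ of distinct vertices \emph{bad} if $v_iv_{i+1}\in R_1$ for odd $i$ and $v_iv_{i+1}\in R_0$ for even $i$, with indices modulo $\ell$. At most $(bN\Lambda)^{\ell/2}$ sequences satisfy the conditions for odd $i$. At most as many satisfy the conditions for even $i$ before $\pi$ is applied. The probability that $\pi$ maps one given sequence to another is at most $(N-3)^{-\ell}\le(2/N)^\ell$. So the expected number of bad sequences is at most $(2b\Lambda)^2+(2b\Lambda)^4\le2(2b\Lambda)^4$. Let $X$ be the set of their first vertices. Then (P1) holds, and $|X|\le4(2b\Lambda)^4$ with probability at least $1/2$.

For (P2), we count the sets of size $s$ that induce exactly $\kappa$ components in a fixed graph on $V$ of maximum degree at most $\Lambda$. Such a set is specified by a root in each component, the shape of a spanning plane forest (at most $4^s$ choices), and, for each other vertex, a neighbor of its parent. Since $s^\kappa/\kappa!\le e^s$, the count is at most
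\[
\binom{bN}{\kappa}(4\Lambda)^s\le(N/s)^\kappa(4eb\Lambda)^s.
\]
Let $U,U'$ be sets of size $s$, and let $s_i$ be the sizes of the nonempty intersections of $U$ with the blocks. Then
\[\Pr[\pi(U')=U]\le\prod_i\binom N{s_i}^{-1}\le\prod_i(s_i/N)^{s_i}\le(s/N)^s.\]
Fix $1\le s\le m_0$. We sum over the at most $s^2$ pairs $(\kappa_0,\kappa_1)$ with $\kappa_0+\kappa_1<15s/16$, over the sets $U'$ with $\kappa_0$ components in the unpermuted $R_0$, and over the sets $U$ with $\kappa_1$ components in $R_1$. The probability that some set of size $s$ violates (P2) is at most
\[
s^2(4eb\Lambda)^{2s}(s/N)^{s/16}\le s^216^{-s}\le4^{-s}.
\]
These bounds sum to at most $1/3$. As $1/3+1/2<1$, a suitable $\pi$ exists.
\end{proof}

\paragraph{Step 3: three concepts suffice locally.}
Consider the matrix
\[
T=\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\end{pmatrix},
\]
with rows $h_1,h_2,h_3$ and columns $x_1,\dots,x_4$. Let $T_a$ be the bipartite graph formed by its $a$-entries. Both of these graphs are paths through all seven vertices:
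\[
T_1:\ x_1\,h_1\,x_2\,h_2\,x_3\,h_3\,x_4,\qquad\qquad T_0:\ x_3\,h_1\,x_4\,h_2\,x_1\,h_3\,x_2.
\]

\begin{lemma}\label{lem:three}
Assume (P1) and (P2). For every $U\subseteq V\setminus X$ with $|U|\le m_0$, there is a map $\varphi$ sending the rows in $U$ to rows of $T$, and the columns in $U$ to columns of $T$, such that
\begin{equation}\label{eq:lip}
\dist_{T_a}(\varphi(v),\varphi(w))\le\dist_{G_a}(v,w)\qquad\text{for all $v,w\in U$ and $a\in\{0,1\}$.}
\end{equation}
In particular, $T(\varphi(h),\varphi(x))=a$ whenever a row $h\in U$ and a column $x\in U$ are adjacent in $G_a$.
\end{lemma}

The distances on the right of~\eqref{eq:lip} are taken in the whole graph $G_a$ and may be infinite.

\begin{proof}
In $T_a$, a row and a column are at distance at most $5$, and any two vertices are at distance at most $6$. By parity, \eqref{eq:lip} is therefore automatic when $\dist_{G_a}(v,w)\ge5$. We only need to check it on the edges of $R_a[U]$. We use induction on $|U|$, the empty set being trivial.

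\medskip\noindent\emph{Case 1: some $v\in U$ is isolated in $R_{1-a}[U]$ for some $a$.}
Take $\varphi$ on $U\setminus\{v\}$ by induction. Only $G_a$ constrains the value at $v$, and we use McShane's formula for extending a Lipschitz function~\cite{McS34}. Identify the path $T_a$ with $\{0,\dots,6\}$, so that the columns are the even numbers. Let $z=6$ if $v$ is a column and $z=5$ if $v$ is a row, and set
\[
\varphi(v)=\min\Bigl(\{z\}\cup\{\varphi(w)+\dist_{G_a}(v,w):w\in U\setminus\{v\}\}\Bigr).
\]
All finite terms are nonnegative and have the parity of $z$, so $\varphi(v)$ is a vertex of the right kind. For every $w'\in U\setminus\{v\}$, clearly $\varphi(v)\le\varphi(w')+\dist_{G_a}(v,w')$. Moreover, every term of the minimum is at least $\varphi(w')-\dist_{G_a}(v,w')$. For the term $z$, this holds because $z\ge5$. For the other terms, it follows from the induction hypothesis and the triangle inequality. This proves~\eqref{eq:lip}.

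\medskip\noindent\emph{Case 2: all components of $R_0[U]$ and $R_1[U]$ have at least two vertices.}
Call $v\in U$ \emph{plain} if its components in both graphs have exactly two vertices. Let $s=|U|$, and let $s'$ be the number of vertices that are not plain. The number of components of a graph is the sum, over its vertices, of the reciprocal of the size of the component. Hence
\[\kappa_0(U)+\kappa_1(U)\le(s-s')+\bigl(\tfrac12+\tfrac13\bigr)s'=s-s'/6.\]
By (P2), $s'\le3s/8$. So there are at least $5s/8$ plain vertices.

Let $R=R_0[U]\cup R_1[U]$, which is an edge-disjoint union by (P1). Each plain vertex has exactly one edge of each kind in $R$. So the components of the subgraph induced by the plain vertices are alternating paths, possibly single vertices, and alternating cycles. By (P1), the cycles have length at least $6$.

A vertex that is not plain has at most one plain neighbor in $R$. Indeed, a plain neighbor in $R_a$ forces its $R_a$-component to have size two, and this can happen for only one value of $a$. Each path component sends two edges to vertices that are not plain, so there are at most $s'/2$ path components. If all components were paths on at most three vertices, there would be at most $3s'/2\le9s/16<5s/8$ plain vertices, a contradiction.

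Some component therefore contains four consecutive plain vertices $v_1,v_2,v_3,v_4$. Let $v_0$ and $v_5$ be the other neighbors in $R$ of $v_1$ and $v_4$, respectively. They lie outside $\{v_1,\dots,v_4\}$, since there is no alternating $4$-cycle. Take $\varphi$ on $U\setminus\{v_1,\dots,v_4\}$ by induction. The only remaining constraints come from the five edges $v_{i-1}v_i$. Let $a_i$ be such that $v_{i-1}v_i\in R_{a_i}$. Let $\ell_i=1$ if this edge joins a row and a column, and $\ell_i=2$ otherwise. By parity, $\ell_i\le\dist_{G_{a_i}}(v_{i-1},v_i)$. It thus suffices that $\varphi(v_{i-1})$ and $\varphi(v_i)$ be joined in $T_{a_i}$ by a walk of length $\ell_i$.

Let $S_0=\{\varphi(v_0)\}$, and let $S_i$ be the set of ends of the walks of length $\ell_i$ in $T_{a_i}$ that start in $S_{i-1}$. Define the \emph{density} of a set of $j$ rows of $T$ to be $j/3$, and that of a set of $j$ columns to be $j/4$. In either path, $j\ge1$ rows have at least $j+1$ neighbors, and $j$ columns have at least $\min\{j,3\}$ neighbors. So passing to the neighborhood strictly increases the density of a nonempty set, unless that density is $1$, in which case it stays $1$. The possible densities are
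\[\tfrac14<\tfrac13<\tfrac12<\tfrac23<\tfrac34<1.\]
Hence $S_5$ has density $1$ and contains $\varphi(v_5)$. Tracing the walks backwards gives the required values $\varphi(v_4),\dots,\varphi(v_1)$.
\end{proof}

\paragraph{Step 4: the construction.}
It remains to apply Steps 2 and 3 to the entries selected in Step 1.

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
With $K$ as in Lemma~\ref{lem:sample}, put
\begin{gather*}
b=p+q,\qquad r=\bigl\lfloor\sqrt{\log(n/b)}\bigr\rfloor,\qquad N=2^{r^2}\le n/b,\\
\rho=\Bigl\lceil K\bigl(\sqrt{d\log(2d/\delta)}+\log(2/\delta)\bigr)\Bigr\rceil,\qquad D=b\,2^{2r\rho},
\end{gather*}
and define $\Lambda$ and $m_0$ as in Step 2. We may assume $\gamma<1$. Condition~\eqref{eq:hyp} implies $\gamma\log n\ge1$, $b\le n^\gamma$, and $1/\delta\le n^\gamma$. With absolute implied constants, it follows that
\[
r^2\ge\log(n/b)-2\sqrt{\log n}\ge(1-3\sqrt\gamma)\log n,\qquad\rho=O\bigl(\sqrt{\gamma\log n}\bigr),\qquad16eb\Lambda\le n^{O(\sqrt\gamma)}.
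\]
So if $\gamma$ is small enough in terms of $\varepsilon$, then $N\ge 8$ and
\begin{equation}\label{eq:params}
r\ge4\rho,\qquad3Dn^{1-\varepsilon}\le m_0,\qquad4(2b\Lambda)^4\le\delta N/2.
\end{equation}

Let the rows be $[p]\times\F_2^{r\times r}$, and let the columns be a disjoint copy of $[q]\times\F_2^{r\times r}$. Join row $(i,Y)$ to column $(j,Z)$ in $G_a$ if $C_{ij}=a$ and $\rk(Y-Z)=\rho$. Both graphs have maximum degree at most $D$. Permute $G_0$ and choose $X$ as in Lemma~\ref{lem:perm}. Since the permutation preserves the blocks, the edges of $G_a$ still lie in the blocks $(i,j)$ with $C_{ij}=a$. Define
\[
P(h,x)=\begin{cases}a&\text{if $hx$ is an edge of $G_a$ and $h,x\notin X$},\\ \star&\text{otherwise.}\end{cases}
\]
Property (a) is immediate.

For (b), a nonconstant star-free $2\times2$ submatrix is a $4$-cycle in $V\setminus X$ that uses edges of both $G_0$ and $G_1$. Either these edges alternate, or the cycle splits into a path in $G_0$ and a path in $G_1$ with the same two ends. In the latter case, the ends are adjacent in both $R_0$ and $R_1$. Each case contradicts (P1).

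For (c), let $S$ be a set of at most $n^{1-\varepsilon}$ columns. The columns in $X$ contain only stars, so we may assume that $S\cap X=\emptyset$. Let $U$ consist of $S$ and all rows that have a specified entry in $S$. Then $U\cap X=\emptyset$, and $|U|\le(1+2D)|S|\le m_0$ by~\eqref{eq:params}. Take $\varphi$ from Lemma~\ref{lem:three}, and define three total functions on $S$ by
\[f_i(x)=T(h_i,\varphi(x)),\qquad i=1,2,3.\]
A row $h\in U$ with $\varphi(h)=h_i$ agrees with $f_i$ wherever it is specified on $S$. All other rows have only stars on $S$.

For (d), let $M$ be a completion of $P$ with $\VC(M)\le d$. Fix a block $(i,j)$ and let $a=C_{ij}$. The edges of $G_a$ in this block form a regular bipartite graph with $N$ vertices on each side. By~\eqref{eq:params}, at most an $|X|/N\le\delta/2$ fraction of them meet $X$, and $M$ equals $a$ on all the others. After relabelling the rows and the columns of the block, these edges are exactly the pairs $(Y,Z)$ with $\rk(Y-Z)=\rho$. By Lemma~\ref{lem:sample}, applied with $\delta/2$, the average of $M$ over the block is within $\delta/2$ of its average over the edges. It is therefore within $\delta$ of $a$.
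\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:slow} settles which rates guarantee a learnable disambiguation, but a quantitative gap remains for the fastest sublinear rates. For $g(m)=3m^\alpha$ with fixed $0<\alpha<1$, we have only shown that $V_g(n)$ lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. For $\alpha=1$, the upper bound is attained~\cite{MSY26}. Our loss comes from Lemma~\ref{lem:sample}, where an error is paid at each rank, so that Haussler's theorem has to be applied at accuracy $d^{-\Omega(1)}$.

\begin{problem}
Let $g(m)=3m^\alpha$ with $0<\alpha<1$. Is $V_g(n)=\Theta(\log n)$?
\end{problem}

The same factor separates Theorem~\ref{thm:online} from the upper bound $\log(n+1)$.

\begin{problem}
Can a class of Littlestone dimension $1$ on $n$ points have a disambiguation of VC dimension $1$, while all its disambiguations have Littlestone dimension $\Omega(\log n)$?
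\end{problem}

\paragraph{Forbidden patterns.}
Using the girth Ramsey theorem, Bourneuf, Kiladjian, and Thomass\'e~\cite[Theorem 3]{BKT26} constructed, for every $k$, a partial matrix whose star-free $2\times2$ submatrices are constant and whose completions have VC dimension at least $k$. By property (b), the classes of Theorem~\ref{thm:main} are such matrices with only $2^{O(k\log k)}$ rows and columns. At least $2^k$ rows are necessary.

\end{document}
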